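# When Can Cooperating Edge Nodes Stay Energy-Balanced? A Sharp Threshold in the Radio Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—An offloaded inference task consumes energy at two nodes: the sender transmits and the receiver computes. This article determines how closely an online controller can equalize the nodes' cumulative energies while earning almost the utility of the offline optimum. Tasks are divisible and can be rejected, utilities are concave and Lipschitz, availability is adversarial, and each slot is revealed before it is scheduled. On link $(i,j)$, the ratio of transmission to computing energy varies arbitrarily in $[0,\rho_{ij}]$, where $\rho_{ij}<1$. The benchmark is the best offline schedule whose cumulative energies never differ by more than $B$. On every network, the answer is governed by the *radio load* $\Gamma=\max_i\sum_j\rho_{ij}$. For a small regret $\delta$ per slot and a horizon $T\ge B/\delta^3$, the least achievable imbalance is $\Theta(B/\delta)$ if $\Gamma<1$ and $\Theta((B/\delta)\log(T/B))$ if $\Gamma=1$. If $\Gamma>1$, it is of order $\sqrt{BT}$, up to a factor $O(\log(1/\delta))$. The constants depend on the network and its ratio bounds. No Slater condition is used. For $\Gamma<1$, the policy can also learn unknown workloads and utilities, provided that the current energy ratios are known when tasks are admitted.**

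***Index Terms*—Cooperative inference, energy fairness, long-term constraints, lower bounds, online optimization.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal S$ | Set of task streams, local or offloaded. |
| $x_{ijt}$ | Computing energy that $j$ spends on tasks of $i$ in slot $t$. |
| $r_{ijt},\ \rho_{ij}$ | Transmission-to-computing energy ratio and its upper bound. |
| $\Gamma$ | Radio load of the network. |
| $\boldsymbol V_t$ | Cumulative energies after slot $t$. |
| $B,\ L$ | Imbalance of the benchmark and of the online policy. |
| $\delta$ | Permitted regret per slot. |
| $\boldsymbol p_t,\ q_{ijt}$ | Node prices and stream charges. |

## I. Introduction

Small devices can obtain faster and more accurate inferences by borrowing the processors and models of their neighbors. Such cooperation lasts only if its energy cost is shared. A controller must therefore select valuable tasks while keeping the devices' cumulative energies close, without knowing which tasks and channels will appear next.

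### A. Background and Motivation

Li, Prasad, and Iosifidis [1] formulated this problem as online convex optimization (OCO) with pairwise energy constraints. Their policy attains regret $O(T^{5/8})$ and constraint violation $O(T^{3/4})$ against a fixed assignment that satisfies the constraints in every slot. They would prefer a benchmark that is fair only in the long run, and they point to the impossibility result of [2] as the obstacle.

This leaves two questions. First, a schedule that lets nodes take turns is fair in any practical sense, yet it is unbalanced in individual slots. Can a controller compete with such schedules? Second, batteries are finite, so an imbalance that grows with $T$ eventually becomes unacceptable. Is this growth a weakness of the algorithm, or is it forced by the network?

Both questions are complicated by the energy model of [1]. Rejecting an offloaded task reduces the consumption of two nodes, in a proportion that changes with the channel. The controller therefore cannot adjust one node in isolation.

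### B. Methodology and Contributions

We compare the controller with the best offline schedule that keeps the cumulative energies within $B$ of each other at all times. We then ask for the least imbalance that an online policy must tolerate in order to lose at most $\delta$ utility per slot.

The answer has a simple explanation. In a balanced schedule every node spends the same energy, say one unit. Each neighbor of node $i$ then computes at most one unit, so $i$ spends at most $\sum_j\rho_{ij}$ on transmissions. If this sum is below one at every node, all nodes must do some computing, and thinning that work gives the controller enough leverage. If the sum exceeds one, a node can meet its share through transmissions alone, in a continuum of ways. An adversary can use this freedom to drive the energies apart.

The contributions are as follows. They concern the model of Section III, in which $\rho_{ij}<1$.

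1) We characterize the optimal imbalance on every network when the current slot is observed (Theorem 1). As a function of the horizon, it is bounded, logarithmic, or of square-root order according as $\Gamma<1$, $\Gamma=1$, or $\Gamma>1$.
2) We design a policy that is order-optimal for $\Gamma\le1$ (Theorem 2). Its analysis rests on a fixed-point certificate that replaces the Slater condition. For $\Gamma<1$, a learning version needs only the current energy ratios (Corollary 1).
3) We prove lower bounds for all online policies (Theorems 3 and 4). They hold even for linear nonnegative utilities, with at most one stream available per slot.

For example, suppose that transmitting a task costs at most one tenth of executing it. With at most nine helpers per node, the imbalance can be kept bounded forever. A tenth helper forces logarithmic growth in the worst case, and an eleventh forces square-root growth.

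*1) Article Organization:* Section II reviews related work. Sections III and IV give the model and the main theorem. Section V presents the policies, Section VI the lower bounds, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. OCO With Adversarial Constraints

For a fixed benchmark that is feasible in every slot, Sinha and Vaze [3] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation using exponential potentials. See [4] and [5] for recent developments with this benchmark.

Liakopoulos et al. [6] allow feasibility over windows, with a violation bound that grows polynomially in $T$. Castiglioni et al. [7] obtain a fraction of the long-term optimum that depends on a strict feasibility margin. Exact balance has no such margin, because the constraints for $(i,j)$ and $(j,i)$ sum to zero.

Braverman et al. [8] study one resource and benchmarks that spend it almost evenly. They control the benchmark through the variation of the price, using summation by parts. We use the same device. These works generally choose the action before seeing the slot, so Corollary 1 is our closest point of comparison with them.

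### B. Adversarial Network Control

Observing the current slot is standard in network control. Neely [9] competes with policies that look a fixed number of slots ahead. Liang and Modiano [10] consider, among other models, a bound on the backlog of the offline optimum. This is the closest earlier benchmark to ours, and their upper bounds for it grow polynomially with $T$.

The closest qualitative precedent is due to Andrews and Zhang [11]. In adversarial downlink scheduling, they show that stability at critical load is achievable for finite rate sets and can fail for infinite ones. Our energy ratios always range over a continuum, and boundedness is decided instead by a numerical threshold. To our knowledge, this threshold and the three rates in Theorem 1 are new.

### C. Lower-Bound Techniques

Theorem 3 adapts the idea, familiar from Spencer's balancing game [12], of offering vectors tangent to a convex potential. The logarithm in Theorem 4 has the same origin as the one in one-way trading [13]. In both cases we must realize the idea with nonnegative energy vectors and a balanced offline schedule.

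## III. System Model

### A. Notation

Vectors are bold, $\boldsymbol e_i$ is a coordinate vector, and $\boldsymbol 1$ is the all-ones vector. The *spread* of $\boldsymbol z$ is $\operatorname{sp}(\boldsymbol z)=\max_i z_i-\min_i z_i$. We will use

$$
\langle\boldsymbol w,\boldsymbol z\rangle\le\tfrac12\|\boldsymbol w\|_1\operatorname{sp}(\boldsymbol z)\qquad\text{for }\boldsymbol w\perp\boldsymbol 1. \tag{1}
$$

Constants hidden by asymptotic notation depend only on the network and its ratio bounds.

### B. Network and Node Model

The network is a directed graph with $n$ nodes and a nonempty link set $\mathcal E$. A *stream* $(i,j)$ consists of tasks generated at $i$ and executed at $j$. The stream set $\mathcal S$ contains the links and all local streams $(j,j)$.

Each link has a known bound $\rho_{ij}\in(0,1)$. We set $\rho_{ij}=0$ for all other pairs, including $i=j$. In slot $t$, one unit of computing on stream $(i,j)$ costs the sender $r_{ijt}\in[0,\rho_{ij}]$ units of transmission energy. Its energy profile is $\boldsymbol g_{ijt}=\boldsymbol g_{ij}(r_{ijt})$, where

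$$
\boldsymbol g_{ij}(r)=\boldsymbol e_j+r\boldsymbol e_i .
$$

Define

$$
\Gamma_i=\sum_j\rho_{ij},\qquad \Gamma=\max_i\Gamma_i,\qquad \gamma=1-\max_{i,j}\rho_{ij}>0 .
$$

### C. Task Assignment and Performance Metrics

In slot $t$, the controller selects computing energies $\boldsymbol x_t\in\mathcal X_t\subset\mathbb R_+^{\mathcal S}$ and earns $f_t(\boldsymbol x_t)$. We assume the following.

1) The set $\mathcal X_t$ is nonempty, compact, convex, and closed under decreasing coordinates within $\mathbb R_+^{\mathcal S}$. Thus, tasks can be rejected.
2) Each node computes at most one unit per slot: $\sum_i x_{ij}\le1$ on $\mathcal X_t$.
3) The function $f_t$ is concave, satisfies $f_t(\boldsymbol 0)=0$, and is $1$-Lipschitz in $\|\cdot\|_1$.

In particular, $\|\boldsymbol x\|_1\le n$ and $|f_t(\boldsymbol x)|\le n$. Apart from these conditions, the input $(\mathcal X_t,f_t,\boldsymbol r_t)$ is arbitrary, and any stream may be unavailable in any slot. The energies are

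$$
\boldsymbol v_t(\boldsymbol x)=\sum_{(i,j)\in\mathcal S}x_{ij}\boldsymbol g_{ijt},\qquad
\boldsymbol V_t=\sum_{\tau\le t}\boldsymbol v_\tau(\boldsymbol x_\tau).
$$

This is the energy model of [1, eq. (5)], with computing energies as variables. The accuracy, delay, and energy objective of [1] satisfies condition 3 after scaling, provided that gains and costs per joule are bounded.

We measure imbalance by $\operatorname{sp}(\boldsymbol V_t)$. In a connected network, this is within a factor $n-1$ of the largest difference between neighbors, so either measure gives the same rates.

## IV. Problem Statement and Benchmark

A schedule $\boldsymbol y_t\in\mathcal X_t$, $t\le T$, is *$B$-balanced* if

$$
\operatorname{sp}\Big(\sum_{\tau\le t}\boldsymbol v_\tau(\boldsymbol y_\tau)\Big)\le B\qquad\text{for all }t\le T .
$$

Let $\mathrm{OPT}_B$ be the largest total utility of such a schedule, computed with knowledge of the entire input. The regret is

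$$
\mathcal R_T=\mathrm{OPT}_B-\sum_{t\le T}f_t(\boldsymbol x_t).
$$

The benchmark may change its assignment in every slot. The parameter $B$ interpolates between balance in each slot and the unrestricted long-term excursions used in [2].

An online policy knows $B$, $T$, and the input up to and including slot $t$ when it selects $\boldsymbol x_t$. Let $L^\star(B,T,\delta)$ be the infimum of all $L$ for which some policy guarantees, on every input,

$$
\mathcal R_T\le\delta T,\qquad \max_{t\le T}\operatorname{sp}(\boldsymbol V_t)\le L .
$$

Randomization does not help, even if the regret and each spread are bounded only in expectation. Indeed, the mean action of a randomized policy is feasible, has no smaller utility, and has no larger spread. We therefore consider deterministic policies.

***Theorem 1:*** Fix any network as in Section III. Let $B\ge2$ be an integer, $0<\delta\le1/(256n)$, and $T\ge B/\delta^3$.

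1) If $\Gamma<1$, then $L^\star=\Theta(B/\delta)$.
2) If $\Gamma=1$, then $L^\star=\Theta\big((B/\delta)\log(T/B)\big)$.
3) If $\Gamma>1$, then $L^\star=\Omega(\sqrt{BT})$ and $L^\star=O\big(\sqrt{BT}\log(1/\delta)\big)$.

Below the threshold, utility and fairness can be traded at a rate independent of the horizon. Above it, accepting more regret within the stated range improves fairness by at most a logarithmic factor.

## V. Price-and-Thin Policy

### A. Prices

Let $\boldsymbol h_{ij}=\boldsymbol g_{ij}(\rho_{ij})$, so that $\boldsymbol h_{jj}=\boldsymbol e_j$. Every profile is a mixture of two such vectors:

$$
\boldsymbol g_{ij}(r)=\theta\boldsymbol h_{ij}+(1-\theta)\boldsymbol h_{jj}, \tag{2}
$$

where $\theta=r/\rho_{ij}$ for links and $\theta=1$ for local streams. We keep one virtual battery $\xi_s$ for each $s\in\mathcal S$ and distribute the imbalance among them. For a scale $b>0$, let

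$$
\Phi(\boldsymbol V)=\min\Big\{b\sum_{s\in\mathcal S}\big(\cosh(\xi_s/b)-1\big):\ \sum_{s\in\mathcal S}\xi_s\boldsymbol h_s\in\boldsymbol V+\mathbb R\boldsymbol 1\Big\}. \tag{3}
$$

The *price* $\boldsymbol p(\boldsymbol V)\perp\boldsymbol 1$ is the Lagrange multiplier of (3). At the minimizer,

$$
\sinh(\xi_s/b)=\langle\boldsymbol p,\boldsymbol h_s\rangle . \tag{4}
$$

The *friction* of a stream is

$$
F_{ij}(\boldsymbol p,r)=\theta|\langle\boldsymbol p,\boldsymbol h_{ij}\rangle|+(1-\theta)|p_j| .
$$

It controls how strongly the stream can move the prices.

***Lemma 1:*** There is $\chi\ge2$, depending only on the network and its ratio bounds, for which the following holds whenever $b\ge\chi$. Let $\boldsymbol x\in\mathcal X_t$, $\boldsymbol V'=\boldsymbol V+\boldsymbol v_t(\boldsymbol x)$, $\boldsymbol p=\boldsymbol p(\boldsymbol V)$, and $Q=\sum x_{ij}(1+F_{ij}(\boldsymbol p,r_{ijt}))$. Then

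$$
\Phi(\boldsymbol V')-\Phi(\boldsymbol V)\le\langle\boldsymbol p,\boldsymbol v_t(\boldsymbol x)\rangle+\frac Qb,\qquad
\|\boldsymbol p(\boldsymbol V')-\boldsymbol p\|_\infty\le\frac{\chi Q}{b}. \tag{5}
$$

Moreover,

$$
\operatorname{sp}(\boldsymbol V)\le|\mathcal S|\,b\ln\Big(2+\frac{2\Phi(\boldsymbol V)}b\Big),\qquad
\Phi(\boldsymbol V)\le2b|\mathcal S|\,\|\boldsymbol p\|_\infty . \tag{6}
$$

A stream can have zero price and large friction, so we cannot pay for friction stream by stream. The next lemma is the central step, and it is where the threshold enters.

***Lemma 2:*** Suppose that $\Gamma\le1$, and let $c=\gamma/(6n)$. There is a map $\boldsymbol\lambda:\mathbb R^n\to\boldsymbol 1^\perp$ with $\boldsymbol\lambda(\boldsymbol 0)=\boldsymbol 0$ and

$$
\|\boldsymbol\lambda(\boldsymbol p)-\boldsymbol\lambda(\boldsymbol p')\|_1\le\frac{4n}{\gamma}\|\boldsymbol p-\boldsymbol p'\|_\infty
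$$

such that, for every $\boldsymbol p$, every stream $(i,j)$, and every $r\in[0,\rho_{ij}]$,

$$
\langle\boldsymbol\lambda(\boldsymbol p),\boldsymbol g_{ij}(r)\rangle+2|\langle\boldsymbol p,\boldsymbol g_{ij}(r)\rangle|
\ge c\big(F_{ij}(\boldsymbol p,r)+(1-\Gamma)\|\boldsymbol p\|_\infty\big). \tag{7}
$$

At a fixed price, the first term cancels over any exactly balanced schedule. Rejecting a small fraction of the positively priced work therefore pays for the schedule's entire friction. Lipschitz continuity extends this argument to changing prices and $B$-balanced schedules.

### B. Assignment Algorithm

Set

$$
\eta=\frac{c\delta}{5n},\qquad \kappa_0=\frac{4\eta}{c},\qquad
b=\Big(1+\frac{7n\chi}{\gamma}\Big)\frac B\eta,\qquad
\bar p=\frac{4}{c(1-\Gamma)},
$$

with $\bar p=\infty$ if $\Gamma=1$. The rejection fraction is

$$
\kappa(\boldsymbol p)=\kappa_0+(1-\kappa_0)\min\big\{1,\ [\,\|\boldsymbol p\|_\infty/\bar p-1\,]_+\big\}.
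$$

**Algorithm 1: Price and Thin.** In each slot $t$:

1. Compute $\boldsymbol p_t=\boldsymbol p(\boldsymbol V_{t-1})$ and the charges
$$q_{ijt}=\langle\boldsymbol p_t,\boldsymbol g_{ijt}\rangle+\eta\big(1+F_{ij}(\boldsymbol p_t,r_{ijt})\big).$$
2. For a plan $\boldsymbol y$, let $\boldsymbol y^\flat$ be obtained by multiplying each coordinate with positive charge by $1-\kappa(\boldsymbol p_t)$.
3. Choose $\hat{\boldsymbol y}_t\in\mathcal X_t$ maximizing
$$\mathcal L_t(\boldsymbol y)=f_t(\boldsymbol y^\flat)-\langle\boldsymbol q_t,\boldsymbol y^\flat\rangle .$$
4. Execute $\boldsymbol x_t=\hat{\boldsymbol y}_t^{\,\flat}$.

### C. Performance Analysis and Implementation Aspects

***Theorem 2:*** Let $\Gamma\le1$, $B\ge1$, and $\delta\in(0,1]$. Algorithm 1 ensures $\mathcal R_T\le\delta T$ for every $T$, and

$$
\operatorname{sp}(\boldsymbol V_t)\le|\mathcal S|\,b\ln\Big(2+2\min\Big\{\frac{nt}{b},\ 6|\mathcal S|\bar p\Big\}\Big)\qquad\text{for every }t .
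$$

The algorithm does not need the horizon. Each slot requires the convex minimization (3) and one concave maximization. The map $\boldsymbol\lambda$ is used only in the analysis.

For $\Gamma<1$, step 3 can be replaced by a learner. Suppose that the controller first commits to assignment fractions $\boldsymbol z_t$ in a fixed compact convex set $\mathcal Z\subset[0,1]^{\mathcal S}$ containing $\boldsymbol 0$. The resulting plan is the coordinatewise product $\boldsymbol\beta_t\circ\boldsymbol z_t$, where $\boldsymbol\beta_t\in[0,1]^{\mathcal S}$ and $\boldsymbol\beta_t\circ\mathcal Z\subset\mathcal X_t$. The ratios $\boldsymbol r_t$ are known when tasks are admitted, whereas $\boldsymbol\beta_t$ and $f_t$ are revealed afterward.

***Corollary 1:*** In this protocol, let $\Gamma<1$, $B\ge1$, and $\delta\in(0,1]$. Some policy keeps the spread $O(B/\delta)$ at all times and has regret

$$
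\delta T+O\big(\sqrt{T(1+P_T)}\big)
$$

against every sequence $\boldsymbol z_t^\star\in\mathcal Z$ that induces a $B$-balanced schedule. Here $P_T=\sum_t\|\boldsymbol z^\star_{t+1}-\boldsymbol z^\star_t\|_2$.

For any radio load, a simpler exponential potential gives the remaining upper bound.

***Proposition 1:*** For any $\Gamma$, $1\le B\le T$, and $\delta\in(0,1]$,

$$
L^\star(B,T,\delta)\le4(1+\Gamma)\sqrt{BT}\,\ln(6n^3/\delta).
$$

## VI. Limits of Online Policies

Fix a node $o$ with $\Gamma_o=\Gamma$. Let $\mathcal N$ be its set of out-neighbors, and put $w_j=\rho_{oj}/\Gamma$ for $j\in\mathcal N$. These weights sum to one. If $\Gamma>1$, then $|\mathcal N|\ge2$, and we label two of these neighbors $1$ and $2$.

***Theorem 3:*** Let $\Gamma>1$ and $s_0=\min\{w_1,w_2\}\min\{1,\Gamma-1\}$. Let $B\ge1$ be an integer and $T\ge nB$. Every policy that always keeps the spread at most $L$ has, on some input,

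$$
\mathcal R_T\ge\frac{T}{4n}-\frac{24L^2}{s_0B}.
$$

The adversary chooses ratios for which every offered stream is tangent to a convex potential. To collect the benchmark's utility, the policy must repeatedly move along these tangents. Each such move raises the potential.

***Theorem 4:*** Let $B\ge2$ be an integer and $0<\delta\le1/(256n)$. Let $\Lambda$ be an integer with $1\le\Lambda\le\delta^2T/B$ and $(1-\Gamma)\Lambda\le1$. Then

$$
L^\star(B,T,\delta)\ge\frac{B\ln(2\Lambda)}{2048\,n\delta}.
$$

Near the threshold, node $o$ can fall behind its neighbors very slowly. A policy must reserve tolerance separately for each of logarithmically many rates of lag.

Both constructions use slots in which local execution is unavailable. They need not apply to systems that guarantee every node a supply of local work.

## VII. Conclusion

In the model of Section III, near-optimal cooperation with permanently bounded energy imbalance is possible exactly when $\Gamma<1$. Each node can check its part of this condition from its own outgoing links.

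Several questions remain open. We have not optimized the dependence on network size, and $\chi$ can be large. A factor $\log(1/\delta)$ separates the bounds for $\Gamma>1$. The classification assumes $\rho_{ij}<1$, and the learning guarantee covers only $\Gamma<1$.

## Appendix

### A. Proof of Lemma 1

Let $A$ have as columns the projections of the $\boldsymbol h_s$ onto $\boldsymbol 1^\perp$, written in an orthonormal basis of that space. It has full row rank because every $\boldsymbol e_j$ is among the $\boldsymbol h_s$. Problem (3) is coercive and strictly convex, so its minimizer and multiplier exist and are unique.

By (4), the projection of $\boldsymbol V$ equals $bA\operatorname{arsinh}(A^\top\boldsymbol p)$. This map of $\boldsymbol p$ has the positive definite Jacobian $bADA^\top$, where $D=\operatorname{diag}(1/\cosh(\xi_s/b))$. Hence, $\boldsymbol p$ and $\boldsymbol\xi$ depend smoothly on $\boldsymbol V$.

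We use the following theorem of Stewart [14] and Todd [15]. For a matrix $A$ of full row rank, the matrices $K_D=(ADA^\top)^{-1}AD$ satisfy $\bar\chi:=\sup_D\|K_D\|_2<\infty$, where $D$ ranges over all positive diagonal matrices. Put $\chi=\max\{2,4n\bar\chi\}$.

By (2), $\boldsymbol v_t(\boldsymbol x)=\sum_su_s\boldsymbol h_s$ with $u_s\in[0,1]$. Since $\cosh\le1+|\sinh|$, equation (4) gives

$$
\sum_su_s\cosh(\xi_s/b)\le Q .
$$

The vector $\boldsymbol\xi+\boldsymbol u$ is feasible in (3) for $\boldsymbol V'$. For $b\ge2$, Taylor's formula gives

$$
b\cosh\frac{\xi_s+u_s}b-b\cosh\frac{\xi_s}b\le u_s\sinh\frac{\xi_s}b+\frac{u_s}b\cosh\frac{\xi_s}b .
$$

Summing proves the first inequality in (5).

Next, move linearly from $\boldsymbol V$ to $\boldsymbol V'$ in unit time. Differentiation yields

$$
\dot{\boldsymbol\xi}=K_D^\top A\boldsymbol u,\qquad b\dot{\boldsymbol p}=K_DD^{-1}\boldsymbol u .
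$$

Since $\|A\boldsymbol u\|_2\le2n$, each $\xi_s$ moves by at most $2n\bar\chi\le b/2$. Thus, each $\cosh(\xi_s/b)$ grows by a factor at most two, and $b\|\dot{\boldsymbol p}\|_2\le2\bar\chi Q$. This proves the second inequality.

Finally, $\operatorname{sp}(\boldsymbol h_s)\le1$ and $\cosh(\xi_s/b)\le1+\Phi/b$ give the first part of (6). The second follows from $\cosh-1\le|\sinh|$ and $|\langle\boldsymbol p,\boldsymbol h_s\rangle|\le2\|\boldsymbol p\|_\infty$. ∎

### B. Proof of Lemma 2

Let $\omega=1-1/n$. For $\boldsymbol a\in\mathbb R_+^n$, write $J_i=\max_k\rho_{ki}a_k$. Consider the equations

$$
a_j=\min_{i:(i,j)\in\mathcal S}\ \min_{0\le r\le\rho_{ij}}
\Big\{|p_j+rp_i|+\omega\big[(\rho_{ij}-r)a_i+rJ_i\big]\Big\}. \tag{8}
$$

The right side maps $\mathbb R_+^n$ into itself. In the supremum norm, it is $(1-\gamma)$-Lipschitz in $\boldsymbol a$ and $2$-Lipschitz in $\boldsymbol p$. Therefore, (8) has a unique solution $\boldsymbol a(\boldsymbol p)$. This solution is $(2/\gamma)$-Lipschitz and vanishes at $\boldsymbol p=\boldsymbol 0$.

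*Size of the solution.* Order the nodes by nonincreasing $|p_j|$. We show by induction that the $k$th node $j$ satisfies

$$
a_j+J_j\ge\gamma\omega^{k-1}|p_j| .
$$

Let $(i,r)$ attain the minimum in (8). If $|p_i|\le|p_j|$, then $a_j\ge|p_j+rp_i|\ge\gamma|p_j|$. This covers the first node. Otherwise, $i$ precedes $j$. Using $J_j\ge\rho_{ij}a_i\ge ra_i$, we obtain

$$
\begin{aligned}
a_j+J_j&\ge|p_j+rp_i|+\omega r(a_i+J_i)\\
&\ge\gamma\omega^{k-1}\big(|p_j+rp_i|+r|p_i|\big)\ge\gamma\omega^{k-1}|p_j| .
\end{aligned}
$$

Since $\omega^{n-1}>1/3$, it follows that

$$
a_j+J_j\ge\frac\gamma3|p_j|\quad\text{for all }j,\qquad \|\boldsymbol a\|_\infty\ge\gamma\|\boldsymbol p\|_\infty . \tag{9}
$$

*The certificate.* Because $\Gamma\le1$, the matrix $M_{ij}=\rho_{ij}+(1-\Gamma_i)/n$ is row-stochastic. Define

$$
\boldsymbol\lambda=M^\top\boldsymbol a-\boldsymbol a .
$$

Its coordinates sum to zero. Its Lipschitz bound follows from $\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1\le2\|\boldsymbol a-\boldsymbol a'\|_1$.

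Fix a stream $(i,j)$ and a ratio $r$. Write $\boldsymbol g=\boldsymbol g_{ij}(r)$ and $m=\min\{r,\rho_{ij}-r\}$. We have

$$
\lambda_j\ge\rho_{ij}a_i+\frac{1-\Gamma}{n}\|\boldsymbol a\|_\infty-a_j,\qquad \lambda_i\ge J_i-a_i .
$$

Bound $a_j$ by the term for $(i,r)$ in (8), and then apply (9):

$$
\begin{aligned}
\langle\boldsymbol\lambda,\boldsymbol g\rangle+|\langle\boldsymbol p,\boldsymbol g\rangle|
&\ge\frac1n\big[(\rho_{ij}-r)a_i+rJ_i+(1-\Gamma)\|\boldsymbol a\|_\infty\big]\\
&\ge2c\big[m|p_i|+(1-\Gamma)\|\boldsymbol p\|_\infty\big].
\end{aligned} \tag{10}
$$

The quantities $\langle\boldsymbol p,\boldsymbol h_{ij}\rangle$ and $p_j$ differ from $\langle\boldsymbol p,\boldsymbol g\rangle$ by $(1-\theta)\rho_{ij}p_i$ and $-\theta\rho_{ij}p_i$, respectively. Hence,

$$
F_{ij}(\boldsymbol p,r)\le|\langle\boldsymbol p,\boldsymbol g\rangle|+2\theta(1-\theta)\rho_{ij}|p_i|
\le|\langle\boldsymbol p,\boldsymbol g\rangle|+2m|p_i| .
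$$

Together with (10) and $c\le1$, this proves (7). ∎

### C. Proof of Theorem 2 and Corollary 1

Let $\boldsymbol y_t$ be $B$-balanced, with cumulative energies $\boldsymbol Y_t$. For any vectors $\boldsymbol w_t\perp\boldsymbol 1$ with $\boldsymbol w_1=\boldsymbol 0$, summation by parts and (1) give

$$
\sum_{t\le T}\langle\boldsymbol w_t,\boldsymbol v_t(\boldsymbol y_t)\rangle
=\sum_{t<T}\langle\boldsymbol w_{t+1}-\boldsymbol w_t,\boldsymbol Y_T-\boldsymbol Y_t\rangle
\le B\sum_{t<T}\|\boldsymbol w_{t+1}-\boldsymbol w_t\|_1 . \tag{11}
$$

*Effective prices.* Define

$$
\boldsymbol w(\boldsymbol p)=\boldsymbol p+\kappa(\boldsymbol p)\boldsymbol d(\boldsymbol p),\qquad
\boldsymbol d(\boldsymbol p)=\boldsymbol\lambda(\boldsymbol p)/4-\boldsymbol p/2,
$$

and let $\boldsymbol w_t=\boldsymbol w(\boldsymbol p_t)$. Then $\boldsymbol w_t\perp\boldsymbol 1$ and $\boldsymbol w_1=\boldsymbol 0$.

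From $\|\cdot\|_\infty$ to $\|\cdot\|_1$, the map $\boldsymbol d$ is $(2n/\gamma)$-Lipschitz and vanishes at zero. The function $\kappa$ is $(1/\bar p)$-Lipschitz and is constant where $\|\boldsymbol p\|_\infty\ge2\bar p$. Consequently,

$$
\|\boldsymbol w(\boldsymbol p)-\boldsymbol w(\boldsymbol p')\|_1\le\frac{7n}\gamma\|\boldsymbol p-\boldsymbol p'\|_\infty .
$$

By (5) and the choice of $b$, the executed action satisfies

$$
\langle\boldsymbol q_t,\boldsymbol x_t\rangle\ge\Phi(\boldsymbol V_t)-\Phi(\boldsymbol V_{t-1})+B\|\boldsymbol w_{t+1}-\boldsymbol w_t\|_1 . \tag{12}
$$

*Value of a plan.* Fix a slot and a stream, omit their indices, and let $\pi=\langle\boldsymbol p,\boldsymbol g\rangle$. Per planned unit, thinning loses at most $\kappa$ utility and leaves the charge $q-\kappa[q]_+$. Since $[q]_+\ge(\pi+|\pi|)/2$, Lemma 2 gives

$$
\begin{aligned}
\kappa+q-\kappa[q]_+
&\le\langle\boldsymbol w,\boldsymbol g\rangle+\eta+\Big(\eta-\frac{\kappa c}4\Big)F
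+\kappa\Big(1-\frac{\|\boldsymbol p\|_\infty}{\bar p}\Big)\\
&\le\langle\boldsymbol w,\boldsymbol g\rangle+\eta+\kappa_0 .
\end{aligned}
$$

The last step uses $\kappa\ge4\eta/c$, and the fact that $\kappa=\kappa_0$ whenever $\|\boldsymbol p\|_\infty\le\bar p$. As $n(\eta+\kappa_0)\le\delta$, we obtain

$$
\mathcal L_t(\boldsymbol y_t)\ge f_t(\boldsymbol y_t)-\langle\boldsymbol w_t,\boldsymbol v_t(\boldsymbol y_t)\rangle-\delta . \tag{13}
$$

*Regret.* Step 3 ensures $f_t(\boldsymbol x_t)\ge\mathcal L_t(\boldsymbol y_t)+\langle\boldsymbol q_t,\boldsymbol x_t\rangle$. Sum this inequality and apply (11)–(13). The price variations cancel. Since $\Phi(\boldsymbol 0)=0$ and $\Phi\ge0$, we get $\mathcal R_T\le\delta T$.

*Imbalance.* The chosen plan has payoff at least $\mathcal L_t(\boldsymbol 0)=0$. By (12), the potential grows by at most $f_t(\boldsymbol x_t)\le n$ per slot. Thus, $\Phi(\boldsymbol V_t)\le nt$.

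Now let $\Gamma<1$. If $\|\boldsymbol p_t\|_\infty\ge2\bar p$, all positively charged work is rejected, and (12) shows that $\Phi$ does not increase. Otherwise, (6) gives $\Phi(\boldsymbol V_{t-1})\le4b|\mathcal S|\bar p$. All charges are then at most $9\bar p$, so the increase is at most $9n\bar p\le2b\bar p$. By induction,

$$
\Phi(\boldsymbol V_t)\le6b|\mathcal S|\bar p . \tag{14}
$$

Substituting the two bounds on $\Phi$ into (6) proves Theorem 2.

*Learning.* The proof of (14) holds for every sequence of plans. By (4), it also bounds the prices by a network constant. Hence, the functions $\boldsymbol z\mapsto\mathcal L_t(\boldsymbol\beta_t\circ\boldsymbol z)$ are concave and uniformly Lipschitz.

For any sequence of such functions on a bounded convex domain, the deterministic algorithm of Zhang, Lu, and Zhou [16] has regret $O(\sqrt{T(1+P_T)})$ against every comparator sequence of path length $P_T$. Use it in place of step 3. This adds only that term to the regret calculation and proves Corollary 1. ∎

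### D. Proof of Proposition 1

For this proof, put $G=1+\Gamma$, $b=4G\sqrt{BT}$, and

$$
\phi(\boldsymbol V)=\sum_{i,j}\exp\frac{V_i-V_j}{b},\qquad
a_t=\frac{\delta T}{n^2}\Big(1+\frac1T\Big)^{-t},\qquad \Psi_t=a_t\phi(\boldsymbol V_t).
$$

Use prices $\boldsymbol p_t=a_t\nabla\phi(\boldsymbol V_{t-1})$, and choose $\boldsymbol x_t$ to maximize $f_t(\boldsymbol x)-\langle\boldsymbol p_t,\boldsymbol v_t(\boldsymbol x)\rangle$. Note that $\boldsymbol p_t\perp\boldsymbol 1$ and $\boldsymbol p_1=\boldsymbol 0$.

Each node spends at most $G$ per slot, so each exponent changes by at most $G/b\le1$. For $|s|\le1$, we have $\exp(s)\le1+s+s^2$ and $|\exp(s)-1|\le2|s|$. Also, $\|\nabla\phi\|_1\le2\phi/b$. With $m_t=a_t\phi(\boldsymbol V_{t-1})$, these facts give

$$
\begin{aligned}
\Psi_t-\Psi_{t-1}&\le\langle\boldsymbol p_t,\boldsymbol v_t(\boldsymbol x_t)\rangle-m_t\Big(\frac1T-\frac{G^2}{b^2}\Big),\\
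\|\boldsymbol p_{t+1}-\boldsymbol p_t\|_1&\le m_t\Big(\frac{4G}{b^2}+\frac{2}{bT}\Big).
\end{aligned}
$$

Since $1\le B\le T$,

$$
\frac{G^2}{b^2}+\frac{4GB}{b^2}+\frac{2B}{bT}\le\Big(\frac1{16}+\frac14+\frac12\Big)\frac1T<\frac1T .
$$

Therefore,

$$
\langle\boldsymbol p_t,\boldsymbol v_t(\boldsymbol x_t)\rangle\ge\Psi_t-\Psi_{t-1}+B\|\boldsymbol p_{t+1}-\boldsymbol p_t\|_1 .
$$

Comparison with the benchmark and (11) give $\mathcal R_T\le\Psi_0=\delta T$. Comparison with the zero action gives $\Psi_t\le\delta T+nT$. As $a_t\ge a_0/3$, we conclude that

$$
\exp(\operatorname{sp}(\boldsymbol V_t)/b)\le\phi(\boldsymbol V_t)\le6n^3/\delta . \qquad ∎
$$

### E. Proof of Theorem 3

The following conventions apply to both lower bounds. To *offer* a stream with value $\nu\in[0,1]$ means to make only that stream available, up to one unit, with utility $\nu$ per unit. Let $\mathcal F$ consist of the links $(o,j)$, $j\in\mathcal N$, and the local streams of all nodes outside $\mathcal N\cup\{o\}$. It contains one stream executed at each node other than $o$. Define

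$$
Z(\boldsymbol V)=\sum_{j\in\mathcal N}w_jV_j-V_o ,
$$

so that $|Z(\boldsymbol V)|\le\operatorname{sp}(\boldsymbol V)$. We construct the input by observing the policy. Because the policy is deterministic, the result is a fixed input. Unused final slots offer nothing.

We may assume $L>0$. Put $X(\boldsymbol V)=V_1-V_2$ and

$$
\Psi(\boldsymbol V)=Z(\boldsymbol V)+\frac{s_0}{2L}X(\boldsymbol V)^2 .
$$

Initially $\Psi=0$, and the spread bound implies $\Psi\le3L/2$.

Divide time into epochs of $(n-1)B$ slots. At the start of an epoch, let $s=s_0X(\boldsymbol V)/L$ and choose

$$
r_{o1}=w_1+s,\qquad r_{o2}=w_2-s,\qquad r_{oj}=w_j\ \text{ for the other }j\in\mathcal N .
$$

These ratios are admissible because $|s|\le s_0$, and they sum to one. Every profile $\boldsymbol g$ in $\mathcal F$ satisfies $Z(\boldsymbol g)+sX(\boldsymbol g)=0$. Thus, whatever the policy accepts during the epoch,

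$$
\Delta\Psi=\frac{s_0}{2L}(\Delta X)^2 . \tag{15}
$$

First, offer $(o,1)$ with value zero for $B$ slots, and let $z_1$ be the amount accepted.

- If $z_1\ge B/4$, offer nothing more in this epoch. The benchmark stays idle, and $\Delta X\ge B/4$.
- If $z_1<B/4$, offer each remaining stream of $\mathcal F$ for $B$ slots. Stream $(o,2)$ has value one and the others have value zero. The benchmark accepts everything in the epoch and earns $B$. If the policy earns $z_2$, then either $z_2\le B/2$ or $|\Delta X|=|z_1-z_2|\ge B/4$.

Whenever the benchmark works, every node spends exactly $B$ during the epoch. Hence, it is $B$-balanced.

Every epoch has nonnegative regret. It either has regret at least $B/2$ or, by (15), raises $\Psi$ by at least $s_0B^2/(32L)$. Since $\Psi$ never decreases, the latter happens at most $48L^2/(s_0B^2)$ times. There are at least $T/(2nB)$ epochs, which proves the theorem. ∎

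### F. Proof of Theorem 4

Set

$$
H=B-1,\qquad h=128n\delta\le\tfrac12,\qquad \ell=\frac H{4h},\qquad L=\frac\ell2\ln(2\Lambda).
$$

This $L$ is at least the claimed bound. We show that every policy with spread at most $L$ has regret greater than $\delta T$ on some input. Define

$$
\alpha(\boldsymbol V)=\frac14\exp\frac{Z(\boldsymbol V)+L}{\ell},\qquad \Psi=\ell\alpha .
$$

The spread bound implies $1/4\le\alpha\le\Lambda/2$.

At the start of an epoch, fix the current value $\alpha$ and let $k=\lceil2\alpha\rceil$. Then $k\le\Lambda$ and $1/4\le\alpha/k\le1/2$. Use the ratios $r_{oj}=(1-1/k)w_j$, which are admissible because $(1-\Gamma)k\le1$. A link of $\mathcal F$ then has $Z(\boldsymbol g)=w_j/k$, and a local stream of $\mathcal F$ has $Z(\boldsymbol g)=0$.

A *round* offers each stream of $\mathcal F$ once. The epoch has three phases.

1) There are $kH$ rounds with values $\alpha Z(\boldsymbol g)$. Let $z_1$ be the policy's increase in $Z$.
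2) There are $kH$ rounds with values $(1+\sigma h)\alpha Z(\boldsymbol g)$, where $\sigma=1$ if $z_1\ge H/2$ and $\sigma=-1$ otherwise. Let $z_2$ be the increase in $Z$.
3) Stream $(o,o)$ is offered with value zero for $H$ slots.

All values lie in $[0,3/4]$.

The benchmark accepts everything in the more valuable of the first two phases, and everything in the third. It earns $\alpha H\max\{1,1+\sigma h\}$. In its chosen phase, node $o$ falls behind by $H$, and phase 3 restores exact balance. Its spread never exceeds $H+1=B$.

The policy earns $U=\alpha z_1+\alpha(1+\sigma h)z_2$. Its total change in $Z$ satisfies $\Delta Z\ge z_1+z_2-H$. For $|s|\le1/2$ and every real $u$,

$$
(1+s)u-(\exp(u)-1)\le(1+s)\ln(1+s)-s\le s^2 .
$$

Taking $s=\sigma h$ and $u=\Delta Z/\ell$ gives

$$
U\le\Delta\Psi+\ell\alpha h^2+\alpha(1+\sigma h)H-\sigma h\alpha z_1 .
$$

For either choice of $\sigma$, the regret in the epoch is therefore at least

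$$
\frac{\alpha hH}2-\ell\alpha h^2-\Delta\Psi=\frac{\alpha hH}4-\Delta\Psi .
$$

The epoch lasts at most $2nkH\le8n\alpha H$ slots. Thus, its regret is at least $4\delta$ times its length, minus $\Delta\Psi$.

Start new epochs as long as $2n\Lambda H$ slots remain. They cover at least $T/2$ slots, since $2n\Lambda H\le2n\delta^2T\le T/2$. The changes in $\Psi$ sum to at most $\ell\Lambda/2\le\delta T/(1024n)$. Hence,

$$
\mathcal R_T\ge2\delta T-\frac{\delta T}{1024n}>\delta T . \qquad ∎
$$

### G. Proof of Theorem 1

Theorem 2 gives the upper bounds for $\Gamma\le1$, because $b=\Theta(B/\delta)$. Proposition 1 gives the upper bound for $\Gamma>1$.

For $\Gamma<1$, apply Theorem 4 with $\Lambda=1$. For $\Gamma=1$, take $\Lambda=\lfloor\delta^2T/B\rfloor$. The assumption $T\ge B/\delta^3$ then gives $2\Lambda\ge(T/B)^{1/3}$. For $\Gamma>1$, Theorem 3 and $\delta\le1/(8n)$ give $L^\star\ge\sqrt{s_0BT/(192n)}$. ∎
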